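# Tuning-Free Top-Two Sampling for General Identification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter measures finitely many designs sequentially in order to settle a question about them, such as which design is best. Russo showed that top-two Thompson sampling drives the posterior probability of a wrong best design to zero at the optimal exponential rate, provided a parameter $\beta$ is tuned to the instance. This paper gives a top-two rule with no parameter. It draws two posterior samples that disagree about the answer, and measures each design with probability proportional to one plus the evidence that design has already supplied against them.

We prove that this rule attains the optimal exponent for every question with finitely many answers, every prior, and exponential families of any dimension. The true parameter need only lie in the support of the prior and away from the boundaries between answers. The rule also attains the optimal expected sample size in the fixed-confidence limit. The analysis settles two open problems on selecting the best $m$ designs: top-two Thompson sampling with information-directed selection attains the optimal exponent, and the rule proposed by Russo attains at least half of it, as he conjectured.

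## 1 Introduction

This paper studies how to divide noisy measurements among $k$ designs so that a question about them is settled quickly. The most studied question asks for the best design, but many others arise.

- *Screening.* A laboratory wants the $m$ most effective compounds, or all those that exceed a standard.
- *Related designs.* The variants of a product share features, so measuring a poor variant may be the cheapest way to compare two good ones.
- *Several outcomes.* A trial records efficacy and toxicity, with unknown variances, and seeks the treatments that are not dominated.

For the best design, Russo (2020, Theorem 1) proved that very simple rules suffice. His top-two rules nominate a leader and a challenger, and measure the leader with probability $\beta$. With the right $\beta$, the posterior probability of error decays like $e^{-n\Gamma^*}$, and no rule has a larger exponent. Finding that $\beta$ requires solving a max-min problem. The theorem also assumes a one-dimensional exponential family, distinct means, and a prior density bounded above and below on a bounded box. Tuning does not extend to other questions: for the best $m$ designs, a top-two rule can be suboptimal even with the ideal $\beta$ (You et al., 2023).

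We replace the coin by weights computed from the likelihood, and call the result *top-two evidence sampling* (TTES). The results are as follows.

1. **Optimality without tuning.** TTES attains $\Gamma^*$ for any question with finitely many answers. The prior may be unbounded, correlated, discrete, or supported on a subspace. The optimal allocation need not be unique or have full support.
2. **Optimal stopping.** The expected number of measurements needed to reach confidence $1-\delta$ is asymptotic to $\log(1/\delta)/\Gamma^*$. This holds for posterior confidence and for a test with frequentist error at most $\delta$.
3. **Two existing rules for the best $m$ designs.** Top-two Thompson sampling with information-directed selection attains $\Gamma^*$ for every $m$ and every one-dimensional exponential family. Russo's top-$m$ rule attains at least $\Gamma^*/2$.

### 1.1 Main Contributions

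The exponent $\Gamma^*$ goes back to Chernoff (1959), and algorithms built around optimization routines attain it in many models. The contribution here is that two posterior draws are enough, with no allocation solver, step size or exploration schedule.

The proof rests on one inequality for the growth of the logarithms of the sample counts (Proposition 2). It does not use the balance equations of the optimal allocation, whose combinatorial form has obstructed progress beyond the best-design problem. We also characterize posterior large deviations under adaptive sampling for an arbitrary prior (Proposition 1). Russo left open which conditions on the prior such a result needs.

### 1.2 Related Literature

**Top-two sampling for the best design.** Qin et al. (2017), Shang et al. (2020) and Jourdan et al. (2022) extend the theory for fixed $\beta$ to conjugate priors, fixed confidence and bounded distributions. The closest work to ours is You et al. (2023) and Qin and You (2023). They introduce *information-directed selection* (IDS), which chooses between two candidates in proportion to count times divergence. The weights in TTES are modeled on that idea. They prove optimality for Gaussian best-arm identification, and the second paper also treats thresholding and $\varepsilon$-best-arm identification. Bandyopadhyay et al. (2024) give an optimal best-arm rule for one-dimensional exponential families, using forced exploration and an explicit balance equation. They obtain rates of convergence, which we do not.

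**The best $m$ designs.** Russo (2020, Section 8) conjectured a factor-two guarantee for his top-$m$ rule. Goldberger and Rudi (2026) prove such a guarantee for a different rule, and note that none is known for the posterior error of top-$m$ IDS.

**General pure exploration.** Optimal procedures have been built by tracking a plug-in allocation (Garivier and Kaufmann, 2016), by mirror ascent (Ménard, 2019), by solving games (Degenne et al., 2019) and by Frank–Wolfe steps (Wang et al., 2021). Li et al. (2024) and Kone et al. (2025) pair posterior sampling with a separate online learner in Gaussian models. Liu et al. (2025) prove convergence of tuning-free Frank–Wolfe dynamics for the linear-bandit allocation game, and propose a learning algorithm based on them.

**Multiplicative algorithms.** Multiplying a weight by a partial derivative is a classical iteration in optimal design (Silvey et al., 1978) and portfolio selection (Cover, 1984). Relative entropy is the standard potential for it; see Zhao (2021). We borrow that potential, after observing that top-two sampling can carry out a noisy, nonsmooth version of the iteration on the sample counts.

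## 2 Problem Formulation

Measurements of design $i\in\{1,\dots,k\}$ are independent, with density
$$p_i(y\mid\theta_i)=b_i(y)\exp\{\theta_i\cdot T_i(y)-A_i(\theta_i)\},\qquad \theta_i\in U_i .$$
Here $U_i\subset\mathbb R^{r_i}$ is open and convex, and $A_i$ is finite and strictly convex on $U_i$. The true parameter $\theta^*\in\Theta=\prod_iU_i$ is fixed and unknown. An *allocation rule* chooses the design $I_n$ measured at time $n$ using the past and independent randomization.

A *question* is a Borel map $a(\cdot)$ from $\Theta$ to a finite set of answers. Write $\Theta_a=\{\theta:a(\theta)=a\}$ and $a^*=a(\theta^*)$.

**Prior and Posterior Distributions.** The prior $\Pi_0$ is any probability measure on $\Theta$ under which no answer has probability one. Let $L_{n,i}$ be the likelihood of the data from design $i$ after $n$ measurements in total. The posterior is
$$\Pi_n(d\theta)\propto\prod_iL_{n,i}(\theta_i)\,\Pi_0(d\theta).$$
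Call $\theta$ *regular* if it lies in the support of $\Pi_0$ and $a(\cdot)=a(\theta)$ holds $\Pi_0$-almost everywhere on some neighborhood of $\theta$. We assume throughout that $\theta^*$ is regular. In best-arm identification, every point of the support with a unique best design is regular.

**The Optimal Exponent.** Let $d_i(z)$ be the Kullback–Leibler divergence $\mathrm{KL}(p_i(\cdot\mid\theta_i^*)\,\|\,p_i(\cdot\mid z))$. If $\Pi_0(B)>0$, let $K(B)\subset\Theta$ be the support of the restriction of $\Pi_0$ to $B$. For $x\in\mathbb R_+^k$ put
$$D_x(\theta)=\sum_ix_id_i(\theta_i),\qquad \Gamma_B(x)=\inf_{\theta\in K(B)}D_x(\theta).$$
We write $K$ and $\Gamma$ when $B=\Theta_{a^*}^c$. Let $\Gamma^*$ be the maximum of $\Gamma$ over probability vectors, and $\mathcal W^*$ the set of maximizers. Under Russo's assumptions, $\Gamma^*$ is the exponent in his Theorem 1.

**Further Notation.** Let $S_{n,i}$ be the number of measurements of design $i$ up to time $n$, and let $w_n=S_n/n$. The $\ell_1$ norm is written $|x|$. For a set $J$ of designs, $x^J$ is $x$ with its coordinates outside $J$ set to zero.

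We generate all observations in advance as a *table* $(Y_{i,u})$, so that the $u$th measurement of design $i$ reveals $Y_{i,u}$. Let $\mathcal H_n$ be generated by the whole table and the randomization used up to time $n$. The probability with which the rule next measures design $i$ is $\psi_{n,i}=\mathbf P(I_{n+1}=i\mid\mathcal H_n)$.

## 3 Algorithms

Every rule below starts as top-two Thompson sampling does. It draws a *leader* $\theta\sim\Pi_n$, and then a *challenger* $\theta'\sim\Pi_n(\,\cdot\mid\Theta_{a(\theta)}^c)$, for instance by resampling until the answer changes.

### 3.1 Top-Two Evidence Sampling (TTES)

The evidence that design $i$ has supplied against a value $z\in U_i$ is
$$\ell_{n,i}(z)=\log\frac{\sup_{z'\in U_i}L_{n,i}(z')}{L_{n,i}(z)}\ \ge 0 .$$
If the supremum is infinite, which can happen with few observations, set $\ell_{n,i}\equiv0$.

> **Algorithm 1 (TTES).**
> 1. Draw the leader $\theta$ and the challenger $\theta'$.
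> 2. Give design $i$ the weight $W_i=1+\ell_{n,i}(\theta_i)+\ell_{n,i}(\theta_i')$.
> 3. Measure design $i$ with probability $W_i/\sum_jW_j$.

The constant $1$ keeps an unmeasured design from being ignored.

### 3.2 Two Rules for the Best $m$ Designs

Suppose all designs share a one-dimensional family on an interval $U$, with divergence $d(\cdot\|\cdot)$. Let $a(\theta)$ be the set of indices of the $m$ largest coordinates, where $1\le m<k$.

**Uniform selection** (Russo, 2020) measures a uniformly random member of the symmetric difference of $a(\theta)$ and $a(\theta')$.

**Information-directed selection** (You et al., 2023) takes any $i\in a(\theta)\setminus a(\theta')$ and any $j\in a(\theta')\setminus a(\theta)$. It measures $i$ with probability
$$\frac{N_i\,d(\hat\theta_{n,i}\|z)}{N_i\,d(\hat\theta_{n,i}\|z)+N_j\,d(\hat\theta_{n,j}\|z)},\tag{1}$$
and otherwise measures $j$. Here $N_l=S_{n,l}+1$, the point $z$ minimizes the denominator, and $0/0$ means $1/2$.

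The estimates $\hat\theta_{n,l}$ may be any that, almost surely, stay in a (random) compact subset of $U$ and converge to $\theta^*_l$ when $S_{n,l}\to\infty$. An example is the maximum likelihood estimate, replaced by a fixed point when it does not exist in $U$.

If each design is measured once at the outset and the resulting posterior is taken as $\Pi_0$, then $N_l$ is the total count used by You et al. The same device covers the flat Gaussian prior.

## 4 An Example

This section is for intuition only. With unit-variance Gaussian noise and sample means $\bar y_i$, the TTES weights are
$$W_i=1+\tfrac12S_{n,i}\big[(\theta_i-\bar y_i)^2+(\theta'_i-\bar y_i)^2\big].$$
Consider best-arm identification with an independent prior, late in the experiment. The leader is close to $\bar y$. The challenger moves the best design $i$ and one rival $j$ to their pooled mean. These two designs receive weights of order $n$, in the ratio $S_{n,j}:S_{n,i}$, and the others receive weights of order one. This is the ratio prescribed by (1).

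In a structured problem the large weights can fall elsewhere. Liu et al. (2025, Example 1) consider three designs with means $(v_1,v_2,-2v_1)$ and true value $v=(1,0)$. The optimal allocation is $(0,\frac23,\frac13)$, which gives no share to the best design. Theorem 1 shows that TTES, with a standard Gaussian prior on $v$, converges to this allocation.

## 5 Main Theoretical Results

We consider two statistics for stopping:
$$G_n^{\rm post}=\max_a\log\frac1{\Pi_n(\Theta_a^c)},\qquad 
G_n^{\rm test}=\max_{a,J}\log\frac{\int\prod_{i\in J}L_{n,i}(\theta_i)\,\Pi_0(d\theta)}{2^k\sup_{\theta\in K(\Theta_a^c)}\prod_{i\in J}L_{n,i}(\theta_i)} .$$
The second is a mixture likelihood ratio in the style of Robbins (1970). The set $J$ ranges over all sets of designs, so that the test can disregard a design whose likelihood is still unbounded. For either statistic, let $\tau_\delta$ be the first $n\ge1$ with $G_n\ge\log(1/\delta)$. At that time a maximizing answer is returned.

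**Theorem 1.** *For any question, any prior and any regular $\theta^*$, we have $0<\Gamma^*<\infty$, and the following hold.*

1. *Under any allocation rule, almost surely,*
$$\limsup_{n\to\infty}-\frac1n\log\Pi_n(\Theta_{a^*}^c)\le\Gamma^*.$$
2. *Under TTES, almost surely,*
$$\lim_{n\to\infty}-\frac1n\log\Pi_n(\Theta_{a^*}^c)=\Gamma^*\qquad\text{and}\qquad \operatorname{dist}(w_n,\mathcal W^*)\to0 .$$
3. *Under TTES with either statistic, as $\delta\to0$,*
$$\frac{\tau_\delta}{\log(1/\delta)}\to\frac1{\Gamma^*}\quad\text{almost surely and in }L^1 .$$
*With $G^{\rm test}$, the answer returned is wrong with probability at most $\delta$.*

The constant in part 3 is optimal whenever $\Pi_0$-almost every parameter is regular. To see this, we use Lemma 1 of Kaufmann et al. (2016). For an almost surely finite stopping time $\tau$ and an event $E$ determined by time $\tau$, it states that
$$\sum_i\mathbf E_{\theta^*}[S_{\tau,i}]\,d_i(\theta_i)\ge\mathrm{kl}\big(\mathbf P_{\theta^*}(E),\mathbf P_\theta(E)\big),$$
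where $\mathrm{kl}$ is binary relative entropy. Regular parameters with answers other than $a^*$ are dense in $K$. Hence a procedure that stops and errs with probability at most $\delta<1/2$ at every regular parameter has $\Gamma^*\,\mathbf E\tau\ge\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$.

### 5.1 The Best $m$ Designs

The rules of Section 3.2 have no constant term in their weights, so they rely on the prior for exploration.

**Assumption 1.** $\Pi_0$ has a density, bounded above and away from zero, with respect to a product $\nu_1\otimes\dots\otimes\nu_k$ of atomless probability measures with full support in $U$.

This covers Russo's priors and independent conjugate priors. The interval $U$ may be unbounded.

**Theorem 2.** *In the setting of Section 3.2, suppose Assumption 1 holds and the $m$th and $(m+1)$st largest coordinates of $\theta^*$ differ. Then, almost surely:*

1. *Under information-directed selection, $-\frac1n\log\Pi_n(\Theta_{a^*}^c)\to\Gamma^*$ and $\operatorname{dist}(w_n,\mathcal W^*)\to0$.*
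2. *Under uniform selection, $\liminf_n-\frac1n\log\Pi_n(\Theta_{a^*}^c)\ge\Gamma^*/2$.*

Other ties among the designs are allowed. Section 6 gives the steps behind both theorems, and the appendices supply the proofs.

## 6 Analysis

### 6.1 Notation for Error Terms

For $\eta\in(0,1)$, the symbol $R_\eta$ denotes a nonnegative function of the table with finite moments of all orders. It may depend on $\eta$, the instance and the set $B$ under discussion, and may change between displays. It never depends on time or on the counts.

For an integer $u\ge0$ and a vector of counts $s$, define
$$\Lambda_{i,u}(z)=\sum_{v\le u}\log\frac{p_i(Y_{i,v}\mid\theta_i^*)}{p_i(Y_{i,v}\mid z)},\qquad 
\Lambda_s(\theta)=\sum_i\Lambda_{i,s_i}(\theta_i),\qquad Z_s(B)=\int_Be^{-\Lambda_s}\,d\Pi_0 .$$
Then $\Pi_n(B)=Z_{S_n}(B)/Z_{S_n}(\Theta)$.

**Lemma 1.** *For all $i$, $u$ and $z\in U_i$,*
$$|\Lambda_{i,u}(z)-u\,d_i(z)|\le(\eta u+R_\eta)(1+d_i(z)).\tag{2}$$
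*For $\varepsilon\in(0,1]$ there are integers $M_\varepsilon\ge1/\varepsilon$, determined by the table and nonincreasing in $\varepsilon$, such that*
$$|\Lambda_{i,u}(z)-u\,d_i(z)|\le\varepsilon u(1+d_i(z))\qquad\text{whenever }u\ge M_\varepsilon.\tag{3}$$
*Each $M_\varepsilon$ satisfies $\mathbf Ee^{cM_\varepsilon}<\infty$ for some $c>0$.*

### 6.2 Posterior Large Deviations

**Lemma 2.** *Each $\Gamma_B$ is finite, nondecreasing, positively homogeneous and continuous on $\mathbb R^k_+$. Moreover, $\Gamma(1,\dots,1)>0$.*

**Proposition 1.** *Suppose $\theta^*$ is in the support of $\Pi_0$ and $\Pi_0(B)>0$. For every $\eta\in(0,1)$, almost surely,*
$$|\log Z_s(B)+\Gamma_B(s)|\le\eta|s|+R_\eta\qquad\text{for all }s.\tag{4}$$

Since $\Gamma_\Theta=0$, it follows that under every allocation rule
$$-\frac1n\log\Pi_n(\Theta_{a^*}^c)-\Gamma(w_n)\to0\quad\text{almost surely}.\tag{5}$$
This proves part 1 of Theorem 1. It also reduces part 2 to showing $\Gamma(w_n)\to\Gamma^*$.

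### 6.3 A Sufficient Condition for Optimality

Ignore noise for a moment. The challenger $\theta'$ then minimizes $D_{S_n}$ over $K$, and TTES has $\psi_{n,i}=S_{n,i}d_i(\theta'_i)/\Gamma(S_n)$. For any $q\in\mathcal W^*$,
$$\sum_iq_i\frac{\psi_{n,i}}{S_{n,i}}=\frac{D_q(\theta')}{\Gamma(S_n)}\ge\frac1n\cdot\frac{\Gamma^*}{\Gamma(w_n)} .$$
The left side is the growth rate of $\sum_iq_i\log S_{n,i}$, a quantity that never exceeds $\log n$. So $\Gamma(w_n)$ cannot stay bounded away from $\Gamma^*$. The next result makes this rigorous and also excludes repeated dips.

**Proposition 2.** *Suppose an allocation rule almost surely has the following two properties. Every $S_{n,i}$ tends to infinity. For every $\varepsilon\in(0,\Gamma^*)$ and all sufficiently large $n$,*
$$\sum_i\frac{q_i\psi_{n,i}}{S_{n,i}+1}\ge\frac{\Gamma^*-\varepsilon}{n(\Gamma(w_n)+\varepsilon)}\qquad\text{for all }q\in\mathcal W^*.\tag{6}$$
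*Then $\Gamma(w_n)\to\Gamma^*$ and $\operatorname{dist}(w_n,\mathcal W^*)\to0$ almost surely.*

### 6.4 Convergence of TTES

**Proposition 3.** *For each $\eta\in(0,1)$ there is an $R_\eta\ge1$ with the following property. Put $\Delta_n=\Gamma(S_n)+\eta n+R_\eta$. Under TTES, for all $n$ and all $\varepsilon\in(0,\frac12)$:*

*(a) If some design has $S_{n,i}<M_\varepsilon$, then one such design is measured next with conditional probability at least $1/\Delta_n$.*

*(b) Otherwise, for every probability vector $q$,*
$$\sum_i\frac{q_i\psi_{n,i}}{S_{n,i}+1}\ge\frac{(1-2\varepsilon)\Gamma(q)-\varepsilon}{\Delta_n}.$$

*Proof of Theorem 1, part 2.* Since $\Delta_n=O(n)$, the series $\sum_n1/\Delta_n$ diverges. Suppose case (a) held forever. By Lévy's lemma (Appendix A), infinitely many measurements would then go to designs with counts below $M_\varepsilon$. At most $kM_\varepsilon$ can, so case (b) holds for all large $n$.

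Apply this along a sequence $\varepsilon\to0$. Because $M_\varepsilon\ge1/\varepsilon$, every count tends to infinity. Taking $\varepsilon$ and $\eta$ small in (b) gives (6). Proposition 2 and (5) complete the proof. ∎

Part 3 also requires uniform integrability. Appendix E obtains it by combining (a) and (b) in a single potential.

### 6.5 Convergence of the Top-$m$ Rules

For $i\in a^*$ and $j\notin a^*$, define
$$C_{ij}(x)=\min_{z\in[\theta^*_j,\theta^*_i]}\big[x_id_i(z)+x_jd_j(z)\big].$$
Call the draw at time $n$ *$\varepsilon$-good* if $a(\theta)=a^*$ and
$$C_{ij}(S_n)\le\Gamma(S_n)+\varepsilon n\qquad\text{for all }i\in a^*\setminus a(\theta'),\ j\in a(\theta')\setminus a^*.$$

**Proposition 4.** *Under the hypotheses of Theorem 2, $\Gamma=\min_{i\in a^*,\,j\notin a^*}C_{ij}$. Under either rule, almost surely, every $S_{n,i}$ tends to infinity and, for each $\varepsilon>0$, the conditional probability of an $\varepsilon$-good draw tends to one.*

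On good draws, (1) yields (6). Uniform selection is handled by a counting argument.

## 7 Extensions and Open Problems

**Rates.** Our results identify first-order limits. Under smoothness conditions on the prior, one may ask how fast $\Gamma(w_n)$ approaches $\Gamma^*$.

**Expected sample size under IDS.** Theorem 2 and inequality (12) below give $\tau_\delta\sim\log(1/\delta)/\Gamma^*$ almost surely under IDS. We prove convergence of the expectation only for TTES.

**Several correct answers.** We require a single correct answer that is locally constant. Indifference-zone problems, where several answers are acceptable, are not covered.

**Computation.** As with top-two Thompson sampling, drawing the challenger by rejection becomes slow as the posterior concentrates. Efficient conditional samplers must use the structure of the problem.

## A Outline and Preliminaries

This appendix proves Lemmas 1 and 2. Appendices B, C and D prove Propositions 1, 2 and 3. Appendix E treats stopping, and Appendix F treats the top-$m$ rules.

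We use two standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- *Lévy's lemma* (Williams, 1991, 12.15). Almost surely, adapted events $E_n$ occur infinitely often if and only if $\sum_n\mathbf P(E_{n+1}\mid\mathcal H_n)=\infty$.

### A.1 Proof of Lemma 1

The function
$$d_i(z)=A_i(z)-A_i(\theta_i^*)-(z-\theta_i^*)\cdot\nabla A_i(\theta_i^*)$$
is convex and continuous, and vanishes only at $\theta^*_i$. For small $r>0$, let $c_r>0$ be its minimum on the sphere $|z-\theta_i^*|=r$. By convexity,
$$d_i(z)\ge c_r|z-\theta_i^*|/r\qquad\text{when }|z-\theta_i^*|\ge r.\tag{7}$$
Hence $|z-\theta_i^*|\le c_0(1+d_i(z))$ for a constant $c_0$ and all $i$ and $z$.

Put $\xi_{i,u}=\sum_{v\le u}(T_i(Y_{i,v})-\nabla A_i(\theta^*_i))$. Then
$$\Lambda_{i,u}(z)-u\,d_i(z)=-(z-\theta_i^*)\cdot\xi_{i,u}.$$
So (2) holds with $R_\eta=\sup_{i,u}(c_0\|\xi_{i,u}\|_\infty-\eta u)$.

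Let $X$ be one coordinate of an increment of $\pm c_0\xi_{i,u}$. It is centered and has a finite moment generating function near zero, so $\mathbf Ee^{t(X-\eta)}\le1$ for some $t>0$. Ville's inequality and a union bound show that this $R_\eta$ has an exponential tail.

Let $M_\varepsilon$ be the least integer $M\ge1/\varepsilon$ such that $c_0\|\xi_{i,u}\|_\infty\le\varepsilon u$ for all $i$ and all $u\ge M$. Then (3) holds, and $M_\varepsilon\le1+(1+2R_{\varepsilon/2})/\varepsilon$ has an exponential tail. ∎

### A.2 Proof of Lemma 2

Finiteness, monotonicity and homogeneity are immediate. As an infimum of linear functions, $\Gamma_B$ is upper semicontinuous. If $x^n\to x$, then for each $\varepsilon\in(0,1)$ we eventually have $x^n\ge(1-\varepsilon)x$, and so $\Gamma_B(x^n)\ge(1-\varepsilon)\Gamma_B(x)$. This gives continuity. By regularity, $K$ misses a neighborhood of $\theta^*$, and (7) gives $\Gamma(1,\dots,1)>0$. ∎

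## B Posterior Large Deviations: Proof of Proposition 1

The relatively open sets $\{w:D_w(\theta)<\Gamma_B(w)+\eta\}$, indexed by $\theta\in K(B)$, cover the simplex. By compactness and homogeneity, there is a finite set $F\subset K(B)$ with
$$\min_{\theta\in F}D_x(\theta)\le\Gamma_B(x)+\eta|x|\qquad\text{for all }x\in\mathbb R_+^k.\tag{8}$$
Put $C_\eta=2+\max_{\theta\in F,\,i}d_i(\theta_i)$.

*Step 1: Lower bound on $Z_s(B)$.* Each $\theta^\circ\in F$ has a neighborhood $O$ on which $d_i(\theta_i)\le d_i(\theta_i^\circ)+\eta$ for all $i$. We have $\Pi_0(B\cap O)>0$. Applying (2) with $\eta/C_\eta$ in place of $\eta$ gives
$$\Lambda_s(\theta)\le D_s(\theta^\circ)+2\eta|s|+R_\eta\qquad\text{on }O .$$
Integrate over $B\cap O$ for the $\theta^\circ$ that attains the minimum in (8) at $x=s$. Since $F$ is finite,
$$-\log Z_s(B)\le\Gamma_B(s)+3\eta|s|+R_\eta .$$

*Step 2: Upper bound on $Z_s(B)$.* For each fixed $s$ we have $\mathbf EZ_s(\Theta)=1$. Therefore
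$$\Xi=\sum_sZ_s(\Theta)\prod_i\frac1{(s_i+1)(s_i+2)}$$
has mean one. Thus $Z_s(\Theta)\le\Xi\,(|s|+2)^{2k}$ for all $s$, and $\log^+\Xi$ has all moments.

Let $J=\{i:s_i\ge M_\eta\}$, so that $|s-s^J|\le kM_\eta$. Applying (8) at $s^J$ gives
$$\Gamma_B(s)\le\min_{\theta\in F}D_s(\theta)\le\Gamma_B(s^J)+\eta|s|+kC_\eta M_\eta .$$
Combining this with (3), and writing $c=2+\Gamma_B(1,\dots,1)$, we obtain
$$\inf_{K(B)}\Lambda_{s^J}\ \ge\ (1-\eta)\Gamma_B(s^J)-\eta|s|\ \ge\ \Gamma_B(s)-c\eta|s|-kC_\eta M_\eta.\tag{9}$$
Now $\Lambda_s=\Lambda_{s^J}+\Lambda_{s-s^J}$ and $\Pi_0(B\setminus K(B))=0$. Hence
$$\log Z_s(B)\le-\inf_{K(B)}\Lambda_{s^J}+\log Z_{s-s^J}(\Theta)\le-\Gamma_B(s)+(c+1)\eta|s|+R_\eta .$$
Rescaling $\eta$ proves (4). ∎

## C The Sufficient Condition: Proof of Proposition 2

Write $g_n=\Gamma(w_n)$.

*Step 1: An inequality for the logarithms of the counts.* The martingale
$$\sum_{t<n}\frac{\mathbf 1(I_{t+1}=i)-\psi_{t,i}}{S_{t,i}+1}$$
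has second moment at most $\mathbf E\sum_t\mathbf 1(I_{t+1}=i)(S_{t,i}+1)^{-2}\le\pi^2/6$. It therefore converges almost surely.

The sum $\sum_{t<n}\mathbf 1(I_{t+1}=i)/(S_{t,i}+1)$ is the $S_{n,i}$th harmonic number, and $S_{n,i}\to\infty$. It follows that
$$\log S_{n,i}-\sum_{t<n}\frac{\psi_{t,i}}{S_{t,i}+1}$$
converges for each $i$. Fix a sample path on which this holds, along with the hypotheses.

Use (6) and $\log(n/r)\le\sum_{t=r}^{n-1}1/t$. For each $\varepsilon\in(0,\Gamma^*)$, all sufficiently large $r$, all $n>r$ and all $q\in\mathcal W^*$, we get
$$\mathrm{KL}(q\|w_r)\ \ge\ \sum_iq_i\log\frac{w_{n,i}}{w_{r,i}}\ \ge\ \sum_{t=r}^{n-1}\frac1t\left[\frac{\Gamma^*-\varepsilon}{g_t+\varepsilon}-1\right]-\varepsilon.\tag{10}$$
The first inequality is the statement $\mathrm{KL}(q\|w_n)\ge0$.

*Step 2: Show $\limsup g_n=\Gamma^*$.* Otherwise $g_t\le\Gamma^*-3\varepsilon$ for some $\varepsilon>0$ and all large $t$. Fix a large $r$ and let $n\to\infty$. The right side of (10) diverges while the left side is finite, a contradiction.

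*Step 3: Show $\liminf g_n=\Gamma^*$.* Suppose $\liminf g_n<\Gamma^*-2\kappa$ for some $\kappa>0$. The function $\Gamma$ is uniformly continuous on the simplex, and $|w_{t+1}-w_t|\le2/t$. So there is $c>0$ such that, for $u<n$,
$$g_u-g_n\ge\kappa\quad\Longrightarrow\quad\sum_{t=u}^{n-1}\frac1t\ge c .$$
Put $\rho=c\kappa/(6\Gamma^*)$. The set
$$O=\bigcup_{q\in\mathcal W^*}\{w:\mathrm{KL}(q\|w)<\rho\}$$
is open in the simplex and contains $\mathcal W^*$. By compactness, it contains $\{w:\Gamma(w)\ge\Gamma^*-\kappa'\}$ for some $\kappa'\in(0,\kappa)$. Take $\varepsilon=\min(\kappa'/4,\rho)$.

By Step 2, there are arbitrarily large $r<n$ with
$$g_r\ge\Gamma^*-\kappa',\qquad g_t<\Gamma^*-\kappa'\ \text{ for }r<t\le n,\qquad g_n\le\Gamma^*-2\kappa .$$
Choose $q\in\mathcal W^*$ with $\mathrm{KL}(q\|w_r)<\rho$. Let $u\in[r,n)$ be the last time with $g_u\ge\Gamma^*-\kappa$.

The bracket in (10) is at least $-1$ at $t=r$. It is nonnegative for $r<t<n$, and at least $\kappa/(2\Gamma^*)$ for $u<t<n$. Therefore
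$$\rho>\Big(c-\frac1r\Big)\frac{\kappa}{2\Gamma^*}-\frac1r-\rho .$$
Letting $r\to\infty$ gives $\rho\ge2\rho$, a contradiction.

Thus $g_n\to\Gamma^*$. Continuity and compactness give $\operatorname{dist}(w_n,\mathcal W^*)\to0$. ∎

## D One Step of TTES: Proof of Proposition 3

Condition on $\mathcal H_n$. Write $s=S_n$, $J=\{j:s_j\ge M_\varepsilon\}$ and $\ell_J(\theta)=\sum_{j\in J}\ell_{n,j}(\theta_j)$.

*Step 1: Bound the total weight.* For $j\in J$, let $h_j=\sup_z(-\Lambda_{j,s_j}(z))\ge0$. By (3), we have $h_j\le s_j$, and also $h_j\le\eta s_j$ if $s_j\ge M_\eta$. Hence $h_j\le\eta s_j+M_\eta$. In particular $h_j$ is finite, and $\ell_{n,j}=\Lambda_{j,s_j}+h_j$.

For any $B$ of positive prior mass, Jensen's inequality and (4) give
$$\int\ell_J\,d\Pi_n(\cdot\mid B)\le\log\int e^{\ell_J}\,d\Pi_n(\cdot\mid B)=\sum_{j\in J}h_j+\log\frac{Z_{s-s^J}(B)}{Z_s(B)}\le\Gamma_B(s)+3\eta n+R_\eta .$$
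Apply this to the leader with $B=\Theta$, and to the challenger with $B=\Theta_{a(\theta)}^c$. Among these finitely many sets, all except $\Theta_{a^*}^c$ have $\theta^*\in K(B)$, and hence $\Gamma_B=0$.

After rescaling $\eta$, we can therefore choose $R_\eta\ge1$, not depending on $\varepsilon$, so that $X=k+\ell_J(\theta)+\ell_J(\theta')$ has conditional mean at most $\Delta_n$. By Jensen's inequality again,
$$\mathbf E[1/X\mid\mathcal H_n]\ge1/\Delta_n.\tag{11}$$

*Step 2: Case (a).* The designs outside $J$ have total weight at least $1$. Those in $J$ have total weight at most $X-1$. Given the two draws, a design outside $J$ is thus measured with probability at least $1/X$. Now use (11).

*Step 3: Case (b).* Here $X=\sum_iW_i$. The two draws have different answers, so almost surely at least one of them lies in $K$. Call it $\vartheta$. By (3), and because $s_i\ge1/\varepsilon$,
$$\frac{W_i}{s_i+1}\ge\frac{\Lambda_{i,s_i}(\vartheta_i)}{s_i+1}\ge(1-\varepsilon)^2d_i(\vartheta_i)-\varepsilon .$$
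It follows that
$$\sum_i\frac{q_iW_i}{s_i+1}\ge(1-2\varepsilon)\Gamma(q)-\varepsilon .$$
If the right side is negative, the claim is trivial. Otherwise divide by $X$, take expectations and use (11). ∎

## E Stopping: Proof of Theorem 1, Part 3

Write $L=\log(1/\delta)$ and $g_n=\Gamma(w_n)$.

### E.1 Error Probability and Almost Sure Convergence

Dividing all likelihoods by their values at $\theta^*$ gives
$$G^{\rm test}_n+k\log2=\max_{a,J}\Big[\log Z_{S_n^J}(\Theta)+\inf_{K(\Theta_a^c)}\Lambda_{S_n^J}\Big].$$
If $a\ne a^*$, then $\theta^*\in K(\Theta_a^c)$ and the infimum is at most zero. A wrong answer therefore requires $Z_{S_n^J}(\Theta)\ge2^k/\delta$ for some $n$ and $J$. For each $J$, this process is a nonnegative martingale started at $1$ in the filtration of the observed data. By Ville's inequality and a union bound, the error probability is at most $\delta$.

Both statistics satisfy, for every $\eta$ and under every allocation rule,
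$$|G_n-\Gamma(S_n)|\le\eta n+R_\eta.\tag{12}$$
For $G^{\rm post}$ this follows from (4). For $G^{\rm test}$, the upper bound follows from $\inf_{K(B)}\Lambda_s\le-\log Z_s(B)$, together with (4) and the monotonicity of $\Gamma$. For the lower bound, take $a=a^*$ and $J$ as in (9), and apply (4) to $Z_{S_n^J}(\Theta)$.

By part 2 and (12), $G_n/n\to\Gamma^*$, and each $G_n$ is finite. Hence $\tau_\delta/L\to1/\Gamma^*$ almost surely.

### E.2 Uniform Integrability

It suffices to prove that $\mathbf E\tau_\delta^2=O(L^2)$ as $L\to\infty$.

*Step 1: A potential.* For a nonempty set $J$ of designs, let $u_J$ be the uniform distribution on $J$. Call $J$ *sufficient* if $\Gamma(u_J)>0$. The set of all designs is sufficient by Lemma 2. Let $\gamma_0>0$ be the least value of $\Gamma(u_J)$ over sufficient sets.

Fix $\varepsilon$ with $(1-2\varepsilon)\gamma_0-\varepsilon\ge\gamma_0/2$. Put $M=M_\varepsilon$ and $\gamma=\min(1/2,\gamma_0/4)$. Define
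$$V_n=2^{-\sum_i\min(S_{n,i},M)}\ \min_{J\text{ sufficient}}\ \prod_{i\in J}(S_{n,i}+1)^{-1/|J|}.$$
This sequence is nonincreasing, and $2^{-kM}/(2n)\le V_n\le1$ for $n\ge1$. We claim that
$$\mathbf E[V_{n+1}\mid\mathcal H_n]\le(1-\gamma/\Delta_n)V_n.\tag{13}$$

In case (a) of Proposition 3, the first factor halves with probability at least $1/\Delta_n$, which gives (13). In case (b), let $J$ attain the minimum. Measuring $i\in J$ multiplies the product for $J$ by
$$\Big(1-\frac1{S_{n,i}+2}\Big)^{1/|J|}\le1-\frac1{2|J|(S_{n,i}+1)} .$$
Then (13) follows from Proposition 3(b) with $q=u_J$.

*Step 2: Choice of constants.* By Lemma 1, we can choose $\lambda\ge5$ so large that $\mathbf E\,2^{4kM/(\lambda-1)}<\infty$. Use Proposition 3 with $\eta=\gamma/(3\lambda)$, and put $n_0=\lceil\lambda+R_\eta/\eta\rceil$. If $n\ge n_0$ and $g_n<\eta$, then $\Delta_n\le3\eta n$, and so
$$\mathbf E[V_{n+1}\mid\mathcal H_n]\le(1-\lambda/n)V_n.\tag{14}$$

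By uniform continuity of $\Gamma$ on $[0,1]^k$, there is a constant $\rho>0$ with the following property. If $w$ is a probability vector with $\Gamma(w)\ge\eta$, and $J=\{i:w_i\ge\rho\}$, then $\Gamma(w^J)>0$. Such a $J$ is sufficient, because $w^J\le|J|u_J$. Hence $V_n\le1/(\rho n)$ whenever $g_n\ge\eta$.

*Step 3: The potential is of order $1/n$.* Put $v_n=\mathbf E[V_n\mid\mathcal H_0]$. Use (14) when $g_n<\eta$, and $V_{n+1}\le V_n\le1/(\rho n)$ otherwise. For $n\ge n_0$ this gives
$$v_{n+1}\le\Big(1-\frac\lambda n\Big)v_n+\frac{\lambda}{\rho n^2}.$$
Let $C=\max(n_0,2/\rho)$. Then $v_{n_0}\le C/n_0$. If $v_n\le C/n$, then
$$v_{n+1}\le\frac Cn\Big(1-\frac{\lambda}{2n}\Big)\le\frac C{n+1}.$$
So $v_n\le C/n$ for all $n\ge n_0$.

*Step 4: A hitting time.* By (12), $G_n\ge ng_n-\eta n/2-R'$ for some function $R'\ge0$ of the table that has all moments. Define
$$r=\lceil n_0+2(L+R')/\eta\rceil,\qquad \sigma=\inf\{n\ge r:g_n\ge\eta\}.$$
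Then $r$ is $\mathcal H_0$-measurable and $\tau_\delta\le\sigma$. Iterating (14) gives, for $n\ge r$,
$$\mathbf E[V_n\mathbf 1(\sigma\ge n)\mid\mathcal H_0]\le\frac Cr\prod_{t=r}^{n-1}\Big(1-\frac\lambda t\Big)\le\frac Cr\Big(\frac rn\Big)^\lambda .$$
Put $Q=2^{kM+1}C$. The lower bound on $V_n$ now yields
$$\mathbf P(\sigma\ge xr\mid\mathcal H_0)\le Qx^{-(\lambda-1)}\qquad\text{for }x\ge1.$$
Integrating this tail, and using $\lambda\ge5$, gives $\mathbf E[\sigma^2\mid\mathcal H_0]\le2r^2Q^{2/(\lambda-1)}$. By the Cauchy–Schwarz inequality,
$$\mathbf E\tau_\delta^2\le2\,\big(\mathbf E[2Cr^4]\big)^{1/2}\big(\mathbf E\,2^{4kM/(\lambda-1)}\big)^{1/2}=O(L^2),$$
because $C$, $n_0$ and $R'$ have all moments and do not depend on $L$. ∎

## F Analysis of the Top-$m$ Rules

### F.1 Proof of Proposition 4

*Step 1: The exponent.* Let $i\in a^*$ and $j\notin a^*$, and suppose $\theta_i\le\theta_j$. Let $z$ be the point of $[\theta^*_j,\theta_i^*]$ nearest to $\theta_i$. Each $d_l$ increases with distance from $\theta_l^*$ on either side, so $d_i(z)\le d_i(\theta_i)$ and $d_j(z)\le d_j(\theta_j)$. Thus
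$$\theta_i\le\theta_j\quad\Longrightarrow\quad C_{ij}(x)\le D_x(\theta).\tag{15}$$
Every point of $K$ has such a pair, so $\Gamma\ge\min C_{ij}$.

Conversely, replace coordinates $i$ and $j$ of $\theta^*$ by a common value $z$. The resulting point lies in $K$, because the prior has full support. So $\Gamma\le\min C_{ij}$.

*Step 2: Every design is measured infinitely often.* Let $\nu_{l,u}$ be the posterior obtained from $\nu_l$ and the first $u$ observations of design $l$. It is atomless and has full support. Proposition 1, applied to a single design, and (7) show that $\nu_{l,u}$ converges weakly to the point mass at $\theta^*_l$ as $u\to\infty$. By Assumption 1, the density of $\Pi_n$ with respect to $\bigotimes_l\nu_{l,S_{n,l}}$ lies between two positive constants that do not depend on $n$.

Fix a sample path on which the set $F$ of finitely measured designs is nonempty, and take $i\in F$. Constants in this step may depend on the path. There is an interval $[x,y]\subset U$ with $\nu_{l,u}([x,y])\ge1/2$ for all $l$ and $u$.

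For each $n$, we can therefore choose a strict ordering of the coordinates other than $i$ so that the following event $E_n$ has product probability at least $2^{-(k-1)}/(k-1)!$: those coordinates lie in $[x,y]$ and follow that ordering. The measure $\nu_{i,S_{n,i}}$ is eventually constant and has full support. So for some $c>0$ and all large $n$, both
$$E_n\cap\{\theta_i>y\}\qquad\text{and}\qquad E_n\cap\{\theta_i<x\}$$
have posterior probability at least $c$.

With conditional probability at least $c^2$, the leader falls in the first event and the challenger in the second. In that case $a(\theta)\setminus a(\theta')=\{i\}$, and $a(\theta')\setminus a(\theta)$ is a single design $j$. Uniform selection then measures $i$ with probability $1/2$.

Under IDS, a member of $F$ is certainly measured if $j\in F$. If $j\notin F$, then $N_j\ge N_i$ for large $n$. The minimizer in (1) satisfies
$$A'(z)=\frac{N_iA'(\hat\theta_{n,i})+N_jA'(\hat\theta_{n,j})}{N_i+N_j}.$$
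On a compact subinterval of $U$, the divergence $d(z'\|z)$ lies between two positive multiples of $(A'(z')-A'(z))^2$. So the odds of measuring $i$ are at least a constant times $N_j/N_i$, or are even if the two estimates coincide.

Under either rule, $\liminf_n\sum_{l\in F}\psi_{n,l}>0$. By Lévy's lemma, such paths form a null set. Hence every count tends to infinity. Comparison with the product measure then gives $\Pi_n(\Theta_{a^*})\to1$.

*Step 3: Draws are good.* The leader has answer $a^*$ with conditional probability tending to one. In that case $\theta'\sim\Pi_n(\cdot\mid B)$, where $B=\Theta_{a^*}^c$. From the form of the posterior,
$$\Pi_n\big(\Lambda_{S_n}>-\log Z_{S_n}(B)+\eta n\ \big|\ B\big)\le e^{-\eta n}.$$
Once all counts exceed $M_\eta$, (3) and (4) show that outside this event
$$(1-\eta)D_{S_n}(\theta')\le\Gamma(S_n)+3\eta n+R_\eta .$$
For small $\eta$ and large $n$, this implies $D_{S_n}(\theta')\le\Gamma(S_n)+\varepsilon n$. Every $i\in a^*\setminus a(\theta')$ and $j\in a(\theta')\setminus a^*$ satisfy $\theta'_i\le\theta'_j$. By (15), the draw is $\varepsilon$-good. ∎

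### F.2 Proof of Theorem 2, Part 1

Let $\hat C_{ij}$ be $C_{ij}$ with the estimates in place of $\theta^*$. By Proposition 4 the estimates converge, so $\hat C_{ij}\to C_{ij}$ uniformly on bounded sets.

Fix $\varepsilon\in(0,\Gamma^*)$ and $q\in\mathcal W^*$. Consider an $\varepsilon$-good draw with chosen pair $(i,j)$, and let $p_l$ be the resulting probability of measuring design $l$. For all large $n$, uniformly in $q$, formula (1) gives
$$\sum_l\frac{q_lp_l}{S_{n,l}+1}
=\frac{q_i\,d(\hat\theta_{n,i}\|z)+q_j\,d(\hat\theta_{n,j}\|z)}{\hat C_{ij}(N)}
\ge\frac{\hat C_{ij}(q)}{n\,\hat C_{ij}(N/n)}
\ge\frac{\Gamma^*-\varepsilon}{n(\Gamma(w_n)+2\varepsilon)} .$$
Good draws have conditional probability tending to one, and other draws contribute a nonnegative amount. Since $\varepsilon$ is arbitrary, (6) holds. Proposition 2 and (5) finish the proof. ∎

### F.3 Proof of Theorem 2, Part 2

We compare the counts with a multiple of an optimal allocation. Jourdan and Degenne (2023) use a related pigeonhole argument for the best design.

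Fix $q\in\mathcal W^*$ and $\varepsilon>0$. Put $b_t=(\Gamma(S_t)+2\varepsilon t)/\Gamma^*$, which is nondecreasing in $t$. Call design $l$ *behind* at time $t$ if $S_{t,l}<q_lb_t$.

Consider an $\varepsilon$-good draw at time $t\ge1$, and take $i\in a^*\setminus a(\theta')$ and $j\in a(\theta')\setminus a^*$. If neither were behind, then
$$C_{ij}(S_t)\ge b_tC_{ij}(q)\ge b_t\Gamma^*=\Gamma(S_t)+2\varepsilon t,$$
which contradicts goodness. So at least one of the sets $a^*\setminus a(\theta')$ and $a(\theta')\setminus a^*$ consists entirely of designs that are behind.

These two sets have the same size. By Proposition 4, a design that is behind is therefore measured with conditional probability at least $1/2-o(1)$. By the strong law for bounded martingale differences, this happens at least $n/2-o(n)$ times in the first $n$ rounds.

On the other hand, in those rounds design $l$ can be measured while behind at most $q_lb_n+1$ times. Hence $b_n+k\ge n/2-o(n)$, which means
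$$\liminf_n\Gamma(w_n)\ge\Gamma^*/2-2\varepsilon .$$
Let $\varepsilon\to0$ along a sequence and apply (5). ∎
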